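# Technical Note

Claude

*Autonomous unpublished manuscript*

# How Much Exploration Can Undiscounted Q-Learning Tolerate?

**Abstract.** In discounted or absorbing environments, Q-learning converges however the agent explores, provided that the learning rates of each state and action have an infinite sum and a finite sum of squares. This paper determines how much of that freedom survives in finite undiscounted environments with bounded rewards, when Bellman's equation is only assumed to have a solution.

We consider a deterministic, nonincreasing, square-summable learning rate $\alpha_n$, and a bound $\epsilon_n$ on the probability of leaving the greedy trajectory, with $\sup\epsilon_n<1$ and $\sum\alpha_n\epsilon_n=\infty$. We give a necessary and sufficient condition on these sequences for convergence to be guaranteed. When $\alpha_n/\epsilon_n$ is nonincreasing, it reads $\sum\alpha_n^{3/2}\epsilon_n^{1/2}<\infty$. If it holds, and the rates applied to each state and action have an infinite sum, the values converge with probability 1 to a random solution of Bellman's equation. If it fails, an $\epsilon$-greedy agent betting on fair coins learns values that tend to $+\infty$ with probability 1.

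**Keywords.** Q-learning, reinforcement learning, exploration, overestimation, nonexpansive stochastic approximation

## 1. Introduction

The convergence theorem of Watkins and Dayan (1992) asks very little of the learner's behavior. Any actions may be chosen, and one transition need not start where the last one ended. They also sketch an extension to undiscounted processes in which every policy is absorbed. Tsitsiklis (1994) and Yu and Bertsekas (2013) admit policies that are not absorbed, provided that these lose an infinite amount of reward. This leaves the processes in which an agent can continue forever and break even.

There the Bellman operator is only nonexpansive. For stochastic iterations of general nonexpansive maps with rates $(n+1)^{-\omega}$, Bravo and Cominetti (2024) prove convergence for $2/3<\omega\le1$ when the noise has bounded variance. They require $\omega>4/5$ for the state-dependent noise of synchronous Q-learning. Blaser and Zhang (2026) obtain $\omega>4/5$ when the data come from a fixed Markov chain. These conditions are only shown to be sufficient, and they do not depend on how much the agent explores.

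This paper finds the exact condition for Q-learning with one nonincreasing sequence of rates, and shows that it couples the learning rate to the exploration rate. Suppose that the latter is of order $n^{-\beta}$, with $\omega>1/2$, $\beta\ge0$ and $\omega+\beta\le1$. Then, under the usual requirement that each state and action receive an infinite total learning rate, convergence is guaranteed if and only if

$$3\omega+\beta>2 .$$

For a fixed behavior policy that gives every action positive probability, the exponent $4/5$ thus falls to $2/3$, and it can fall no further. An agent that explores less can go below $2/3$.

Overestimation caused by the maximum in the update is well known (Thrun & Schwartz, 1993; van Hasselt, 2010). Zhang, Huo, Chen and Xie (2024) show that tied actions can give discounted Q-learning a bias of order $\sqrt\alpha$ at a constant rate $\alpha$. Meyn (2023) shows that nearly greedy behavior stabilizes discounted Q-learning with linear approximation. The theorem below measures the balance between these two effects when there is no discount.

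Section 2 sets out the problem and the results, section 3 explains the proof, and section 4 treats discount factors near 1 and the limits of the assumptions. The lemmas are proved in the appendix.

## 2. The task for undiscounted Q-learning

Take a controlled Markov process with finitely many states and actions. Write $z=(x,a)$ for a state-action *pair*, and $d$ for the number of pairs. As in Watkins and Dayan (1992), an *episode* is a single transition.

In episode $n$ the agent selects $z_n=(x_n,a_n)$, using the history $\mathcal F_{n-1}$ and possibly randomizing. It then observes a reward $r_n$ and a state $y_n$. Given $\mathcal F_{n-1}$ and $z_n$, the state has law $P_{z_n}(\cdot)$ and the reward has mean $\bar r(z_n)$. We assume $|r_n|\le R$. Starting from a given table $Q_0$, only the entry $z_n$ is changed:

$$Q_n(z_n)=(1-\alpha_n)Q_{n-1}(z_n)+\alpha_n[r_n+\gamma V_{n-1}(y_n)],\qquad V_n(y)\equiv\max_bQ_n(y,b).\tag{1}$$

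Unless stated otherwise, $\gamma=1$. Define

$$(TQ)(z)\equiv\bar r(z)+\gamma\sum_yP_z(y)\max_bQ(y,b),$$

and call a table $h$ a *solution* if $Th=h$. Apart from finiteness and bounded rewards, we assume only that a solution exists.¹

Episode $n\ge2$ is a *continuation* if $x_n=y_{n-1}$ and $a_n$ maximizes $Q_{n-1}(x_n,\cdot)$. Otherwise it is a *break*. Exploratory actions and jumps to other states are both breaks, and their probability will be compared with a sequence $\epsilon_n$.

The *mass* of a set of episodes is the sum of their learning rates. The mass of a pair is that of the episodes which use it. Throughout, $\alpha_n$ and $\epsilon_n\ge0$ are deterministic, with

$$1>\alpha_1\ge\alpha_2\ge\dots>0,\qquad\sum_n\alpha_n^2<\infty,\qquad\sup_n\epsilon_n<1,\qquad\sum_n\alpha_n\epsilon_n=\infty.\tag{2}$$

Divide the episodes into *blocks*, each allowing about one unit of exploratory mass:

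$$\tau_n\equiv\sum_{i\le n}\alpha_i\epsilon_i,\qquad I_k\equiv\{n\ge1:k\le\tau_{n-1}<k+1\},\qquad s_k\equiv\Big(\sum_{n\in I_k}\alpha_n^2\Big)^{1/2}.$$

Each $I_k$, $k\ge0$, is a finite interval. The sum of $\alpha_n\epsilon_n$ over $I_k$ lies in $(0,2)$ and tends to 1. The classical condition on the squares of the rates says that $\sum s_k^2<\infty$. The condition needed here is $\sum s_k<\infty$.

The counterexample is the *fair game*. It has one state and two actions, each of which pays $+1$ or $-1$ on the toss of a fresh fair coin. Every policy has expected reward 0 over every fixed horizon, and $h=0$ is a solution.

### Theorem

Let $\gamma=1$, assume equation 2, and let $Q_0$ be arbitrary.

(i) Suppose that $\sum_ks_k<\infty$. Take any process that has a solution, and any agent for which

$$\operatorname{Prob}[\text{episode }n\text{ is a break}\mid\mathcal F_{n-1}]\le\epsilon_n,\qquad\forall n\ge2.\tag{3}$$

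Then, with probability 1, $Q_n$ is bounded, and it converges to a solution provided that every pair has infinite mass.

(ii) Suppose that $\sum_ks_k=\infty$. In the fair game, take any agent which, whenever its two values differ, chooses the lower-valued action with conditional probability at least $\epsilon_n$. Then, with probability 1, both actions have infinite mass and both values tend to $+\infty$.

Call an agent in the fair game *$\epsilon$-greedy* if it chooses the lower-valued action when an independent coin of bias $\epsilon_n$ shows heads, and the higher-valued action otherwise, with ties ranked by a fixed rule. This agent meets the behavioral hypotheses of both parts. So $\sum s_k<\infty$ is necessary as well as sufficient for the guarantee in (i).

### Corollary

(a) If $\epsilon_n>0$ and $\alpha_n/\epsilon_n$ is nonincreasing, then $\sum s_k<\infty$ if and only if $\sum\alpha_n^{3/2}\epsilon_n^{1/2}<\infty$. In particular, let $\alpha_n=(n+1)^{-\omega}$ and $\epsilon_n=c(n+1)^{-\beta}$, where $0<c<1$, $\omega>1/2$, $\beta\ge0$ and $\omega+\beta\le1$. Then the condition is $3\omega+\beta>2$.

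(b) For these power laws, if $3\omega+\beta\le2$, the $\epsilon$-greedy agent in the fair game with $Q_0=0$ has, with probability 1,

$$Q_n(a)\sim\frac1{2\sqrt\pi}\sum_{i\le n}\alpha_i^{3/2}\epsilon_i^{1/2},\qquad a=1,2.$$

(c) For every nonincreasing $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, there is a sequence $\epsilon_n$ with the following property. If the agent jumps to a uniformly chosen pair with probability $\epsilon_n$, and otherwise continues greedily, then $Q_n$ converges to a solution with probability 1 in every process that has one.

## 3. The convergence and divergence proofs

Watkins and Dayan identify $Q_n$ with the optimal value of a card game, the action-replay process, whose deck consists of the past episodes. A discount limits the number of cards that matter. Without one, a player who knows the deck can collect a little from chance fluctuations all the way down it.

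A heuristic suggests how much. In the fair game, greedy episodes move the higher value as a random walk with steps $\alpha$. Exploratory episodes pull the lower value toward the higher at an average rate $\alpha\epsilon$. The two values therefore stay about $\sqrt{\alpha/\epsilon}$ apart, and their sum gains about $\alpha\epsilon\sqrt{\alpha/\epsilon}$ per episode. The main work is to prove that no process or agent is essentially worse.

Fix a solution $h$, and define

$$H(x)\equiv\max_ah(x,a),\qquad G(x,a)\equiv H(x)-h(x,a),\qquad w_n\equiv h-Q_n .$$

A pair is *tight* if its gap $G$ is zero. A set $A$ of pairs is *closed* if, whenever $z\in A$ and $P_z(y)>0$, it contains a tight pair at state $y$. The empty set and the set of all pairs are closed.

### 3.1. Lemmas

The lemmas are described informally here, and stated precisely in the appendix.

#### Lemma A

During block $k$, the largest overestimate rises by an amount of order at most $s_k$, for large $k$. So does the largest underestimate on a closed set, as long as the episodes that fail to follow its tight pairs greedily have bounded mass.

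The proof follows a sum of squared errors. Along a greedy trajectory, the entry that supplies one target is the next entry to be updated, so the first-order terms cancel in pairs. This is a pathwise relative of the argument that makes on-policy temporal-difference learning stable (Tsitsiklis & Van Roy, 1997).

#### Lemma B

Lemma B turns these estimates into convergence, under the hypotheses of part (i).

**B.1** The values are bounded, and so is the mass per block of breaks and of pairs that are not tight.

Each greedy use of such a pair draws down the sum of the table's entries. Koenig and Simmons (1993) use this kind of accounting in deterministic domains.

**B.2** The entrywise limits $U=\limsup Q_n$ and $L=\liminf Q_n$ satisfy $U\le TU$ and $TL\le L$, and $T^jU$ increases to a solution.

Take $h$ to be that solution. Let $A$ be a maximal closed set on which $w_n$ tends to 0 along some sequence of times.

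**B.3** While $w_n$ is small on $A$, a pair outside $A$ that has received a unit of mass must have $w_n$ above some $\eta_0>0$.

Otherwise, following the greedy continuations would produce a larger closed set.

**B.4** On $A$, $w_n\to0$.

By B.3, greedy trajectories can leave $A$ only for a bounded mass of episodes. Lemma A then keeps the errors on $A$ small.

#### Lemma C

In the fair game, each value is half the accumulated exploratory gain, up to a bounded term. This gain is infinite when $\sum s_k=\infty$ (C.1), and for power laws it is asymptotic to its mean (C.2).

### 3.2. The theorem

Boundedness in part (i) is B.1. Suppose that every pair has infinite mass, and take $U$, $L$, $h$ and $A$ as above. By B.4, $L=h$ on $A$. By B.3 and B.4, $U\le h-\eta_0$ outside $A$.

Suppose that $\Delta\equiv\max_z(h-L)(z)>0$. Put $\theta=\min\{\Delta,\eta_0\}$ and $L'=L+\Delta-\theta$. On $A$ we have $L'\ge h\ge U$, and outside $A$ we have $L'\ge h-\theta\ge U$. Since $T$ commutes with the addition of constants, $TL'\le L'$. By monotonicity,

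$$h=\lim_jT^jU\le L'=L+\Delta-\theta,$$

which contradicts the definition of $\Delta$. Hence $L\ge h\ge U$, and $Q_n\to h$. This proves (i). Part (ii) is C.1.

For part (a) of the corollary, the Cauchy–Schwarz inequality gives $\sum_{I_k}\alpha_n^{3/2}\epsilon_n^{1/2}\le\sqrt2\,s_k$. Conversely, if $\rho$ is the value of $\alpha_n/\epsilon_n$ at the end of $I_{k-1}$, then

$$s_k^2\le2\rho,\qquad\sum_{n\in I_{k-1}}\alpha_n^{3/2}\epsilon_n^{1/2}\ge(1-o(1))\sqrt\rho .$$

The two series therefore converge together. Part (b) is C.2.

For (c), choose $0=n_0<n_1<\cdots$ so that each $(n_k,n_{k+1}]$ has mass at least 2, and $\sum_{n>n_k}\alpha_n^2\le4^{-k}$ for $k\ge1$. On each interval let $\epsilon_n$ be the reciprocal of its mass. These intervals are then the blocks, and $s_k\le2^{-k}$ for $k\ge1$. Each pair is chosen with conditional probability at least $\epsilon_n/d$, so it has infinite mass with probability 1, and (i) applies.

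## 4. Discussions and conclusions

The same series governs overestimation when the discount factor is close to 1. Let $\gamma<1$ and $|Q_0|\le R/(1-\gamma)$, and let $Q^*$ and $V^*$ be the optimal values. For every agent satisfying equation 3,

$$\mathbb E\sup_{n,z}\,(Q_n-Q^*)(z)\le\max_z(Q_0-Q^*)^+(z)+C\,(R+\max V^*-\min V^*)\sum_k(s_k+s_k^2).\tag{4}$$

Here $C$ is an absolute constant, independent of $\gamma$ and of the numbers of states and actions. The proof follows Lemma A in the appendix.

When $\sum s_k=\infty$, no bound uniform in $\gamma$ holds even in the fair game, where $Q^*=0$. To see this, run the $\epsilon$-greedy agent from $Q_0=0$ with the same rewards and exploration coins for every $\gamma$. By induction, the higher and lower values after $n$ episodes are continuous in $\gamma$. Part (ii) then gives $\sup_nV_n\to\infty$ with probability 1 as $\gamma\uparrow1$, and Fatou's lemma gives the same for its expectation.

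The example also bears on general stochastic approximation. With uniformly random actions, equation 1 in the fair game is a stochastic Krasnoselskii–Mann iteration of $(I+T)/2$, which is nonexpansive in the maximum norm. Its noise has bounded second moments, by equation 12 below. It diverges for $1/2<\omega\le2/3$, so the exponent $2/3$ of Bravo and Cominetti (2024) cannot be lowered.

The requirement $\sup\epsilon_n<1$ cannot simply be dropped, whatever the learning rates. The following example is of a kind familiar in consensus problems (e.g., Moreau, 2005). Take the deterministic cycle $1\to2\to3\to1$, with one action, zero rewards and $Q_0=(1,0,0)$. Update the states in the order $3,1,2,3,1,2,\dots$. Repeat the $j^{\text{th}}$ choice until it has received a unit of mass and its value is within $2^{-j-2}$ of its successor's. Exact copying would cycle through the six nonconstant vectors in $\{0,1\}^3$. The accumulated error is at most $1/4$, so $Q_n$ does not converge.

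The theorem has two limitations. First, it concerns a single sequence of rates indexed by the episode number, and does not cover rates based on visit counts. Second, solutions are not unique, and the limit may depend on the data. A policy that is greedy for the limit has optimal average reward, but the limit need not be the optimal total reward.

Within this setting, the classical conditions on the learning rates guarantee convergence only in combination with a restriction on exploration, and $\sum s_k<\infty$ is exactly that restriction.

## Notes

1. A solution exists precisely when the optimal average reward is zero from every state (Puterman, 1994, chapter 9). A goal state is represented by a self-loop with zero reward and zero initial values. Restarting from it counts as a break.

## Appendix

### Preliminaries

The letter $C$ denotes absolute constants, $\|\cdot\|$ is the maximum norm, and a maximum over the empty set is 0. Besides the convergence of $L^2$-bounded martingales and Lindeberg's central limit theorem, we use four standard facts.

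- *Davis's inequality* (Davis, 1970). A martingale started at 0 satisfies $\mathbb E\max_n|M_n|\le C\,\mathbb E(\sum_n(M_n-M_{n-1})^2)^{1/2}$.
- *The conditional Borel–Cantelli lemma* (Doob, 1953). For adapted, nonnegative, uniformly bounded $Z_n$, the series $\sum Z_n$ and $\sum\mathbb E[Z_n\mid\mathcal F_{n-1}]$ converge together with probability 1.
- *The Paley–Zygmund inequality.* A weighted sum $Z$ of independent fair signs has $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, and hence $\operatorname{Prob}[Z^2\ge\mathbb EZ^2/4]\ge3/16$.
- *The Efron–Stein inequality* (Boucheron, Lugosi & Massart, 2013). The variance of a function of independent variables is at most half the sum of the mean squared changes caused by resampling each variable.

For a solution $h$, put $B=2R+\max H-\min H$, and

$$W_n(x)\equiv H(x)-V_n(x)=\min_a\{G(x,a)+w_n(x,a)\},\qquad\xi_n\equiv h(z_n)-r_n-\gamma H(y_n).$$

Then $|W_n(x)|\le\|w_n\|$, $|\xi_n|\le B$ and $\mathbb E[\xi_n\mid\mathcal F_{n-1},z_n]=0$. Equation 1 becomes

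$$w_n(z_n)=(1-\alpha_n)w_{n-1}(z_n)+\alpha_n[\gamma W_{n-1}(y_n)+\xi_n].\tag{5}$$

We also have

$$|W_n(y_n)-W_{n-1}(y_n)|\le B\alpha_n,\tag{6}$$

$$W_n(y_n)=G(z_{n+1})+w_n(z_{n+1})\quad\text{if episode }n+1\text{ is a continuation.}\tag{7}$$

Equation 7 is the definition of a greedy action. In equation 6, nothing changes unless $y_n=x_n$. In that case, with $\gamma=1$,

$$Q_{n-1}(z_n)+\alpha_nr_n\le Q_n(z_n)\le V_{n-1}(x_n)+\alpha_nr_n,$$

so $V$ changes by at most $R\alpha_n$. If $\gamma<1$ and $\|Q_0\|\le R/(1-\gamma)$, every $Q_n$ obeys the same bound. The argument then applies with $r_n-(1-\gamma)V_{n-1}(x_n)$, of size at most $2R$, in place of $r_n$.

### Lemma A: The largest error rises slowly

Let $A$ be a fixed set of pairs. Let tables $f_n$, numbers $g_n,\zeta_n$ and *marks* $b_n\in\{0,1\}$ be adapted to $\mathcal F_n$. Assume that $f_n$ differs from $f_{n-1}$ only at $z_n$, that $|\zeta_n|\le B$, and that $\mathbb E[\zeta_n\mid\mathcal F_{n-1},z_n]=0$. Put $\ell_n=\max_{z\in A}f_n(z)^+$. Suppose that, whenever $z_n\in A$:

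- $f_n(z_n)=(1-\alpha_n)f_{n-1}(z_n)+\alpha_n(g_n+\zeta_n)$ and $g_n\le\ell_{n-1}$;
- if $b_{n+1}=0$, then $z_{n+1}\in A$ and $g_n\le f_n(z_{n+1})^++B\alpha_n$.

Let $\alpha_{N+1}\le1/8$, and let $\sigma\ge N$ be a stopping time, possibly infinite. Then there are random variables $Y_k\ge0$, equal to 0 if $I_k\subseteq[1,N]$, with $\mathbb EY_k^2\le CB^2(s_k+s_k^2)^2$, such that for all finite $n\ge\sigma$,

$$\ell_n\le\ell_\sigma+\sum_kY_k\sqrt{1+4\mu_k(n)}.\tag{8}$$

Here $\mu_k(n)$ is the mass of the marked episodes in $I_k\cap(\sigma,n]$.

**Proof**

Cut $I_k\cap(\sigma,\infty)$ into consecutive pieces. End a piece when its marked mass reaches $1/4$, or when $I_k$ ends. Add empty pieces at the end of $I_k$ to make their number $|I_k|$. The endpoints are bounded stopping times, and each piece has marked mass at most $3/8$.

Fix a piece $(p,q]$. Let $u_n(z)=(f_n(z)-\ell_p)^+$ on $A$, and $u_n(z)=0$ elsewhere. Define

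$$\Phi_n=\sum_zu_n(z)^2,\qquad Z=\max_{p\le n\le q}\sqrt{\Phi_n},\qquad s=\Big(\sum_{p<n\le q}\alpha_n^2\Big)^{1/2},\qquad c_n=u_{n-1}(z_n).$$

Let $t_n=(g_n-\ell_p)^+$ if $z_n\in A$, and $t_n=0$ otherwise. Then $\Phi_p=0$, $t_n\le\max_zu_{n-1}(z)\le Z$, and

$$u_n(z_n)\le|(1-\alpha_n)c_n+\alpha_nt_n+\alpha_n\zeta_n|.$$

In particular $\max_zu_n(z)$ grows by at most $B\alpha_n$ in a step, so $Z$ is a bounded random variable. Squaring and using convexity,

$$\Phi_n-\Phi_{n-1}\le\alpha_n(t_n^2-c_n^2)+2\alpha_n(1-\alpha_n)c_n\zeta_n+\alpha_n^2(2BZ+B^2).\tag{9}$$

If $b_{n+1}=0$, then $t_n\le c_{n+1}+B\alpha_n$, and so $c_{n+1}^2\ge t_n^2-2B\alpha_nt_n$. Whatever the mark, it follows that, for $p<n<q$,

$$\alpha_nt_n^2-\alpha_{n+1}c_{n+1}^2\le(\alpha_n-\alpha_{n+1}+\alpha_{n+1}b_{n+1})Z^2+2B\alpha_n^2Z.$$

Hence, for every $m\in(p,q]$,

$$\sum_{p<n\le m}\alpha_n(t_n^2-c_n^2)\le\big(\alpha_{p+1}+\tfrac38\big)Z^2+2BZs^2\le\tfrac12Z^2+2BZs^2.$$

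The middle terms of equation 9 are martingale differences. Let $M^*$ be the largest absolute value of their partial sums over the piece. Summing equation 9 and maximizing over the endpoint gives

$$\tfrac12Z^2\le M^*+4BZs^2+B^2s^2.$$

By Davis's inequality, $\mathbb EM^*\le CB\,\mathbb E[Zs]$. Since $s\le s_k$,

$$\mathbb EZ^2\le CB(1+s_k)(\mathbb EZ^2)^{1/2}(\mathbb Es^2)^{1/2}+2B^2\,\mathbb Es^2,$$

and therefore $\mathbb EZ^2\le CB^2(1+s_k)^2\,\mathbb Es^2$.

Let $Y_k^2$ be the sum of $Z^2$ over the pieces of $I_k$. The values of $s^2$ sum to at most $s_k^2$, which gives the bound on $\mathbb EY_k^2$. Within a piece, $\ell_n\le\ell_p+Z$. At most $1+4\mu_k(n)$ pieces of $I_k$ meet $(\sigma,n]$, so the Cauchy–Schwarz inequality gives equation 8. ∎

By equations 5–7, the lemma applies in the following two ways.

*Overestimates.* Take $A$ to be all pairs, $f_n=-w_n$, $g_n=-\gamma W_{n-1}(y_n)$ and $\zeta_n=-\xi_n$. Mark the breaks. The hypotheses hold because $G\ge0$.

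*Underestimates, for $\gamma=1$.* Take $A$ closed, $f_n=w_n$, $g_n=W_{n-1}(y_n)$ and $\zeta_n=\xi_n$. Mark episode $n+1$ if $z_n\in A$, unless it is a continuation that uses a tight pair of $A$. Closedness gives $g_n\le\ell_{n-1}$.

The first application proves equation 4. Each initial episode with $\alpha_n>1/8$ raises $\ell_n$ by at most $B\alpha_n\le8B\alpha_n^2$. Let $\sigma=N$ be the number of these episodes. The breaks in a block have expected mass at most 2. By the Cauchy–Schwarz inequality, the supremum over $n$ of the $k^{\text{th}}$ term in equation 8 thus has expectation at most $3(\mathbb EY_k^2)^{1/2}$. Summing over $k$ gives the claim.

### Lemma B

Assume the hypotheses of part (i) of the theorem. Let $\kappa_n$ be the indicator that episode $n$ is a continuation, so that $\mathbb E[\kappa_{n+1}\mid\mathcal F_n]\ge\delta\equiv1-\sup\epsilon_n>0$. With probability 1, the following martingale series converge for all $z,y$:

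$$\begin{gathered}\sum_{n:z_n=z}\alpha_n(r_n-\bar r(z)),\qquad\sum_{n:z_n=z}\alpha_n(\mathbf 1\{y_n=y\}-P_z(y)),\\\sum_{n:z_n=z,\,y_n=y}\alpha_n(\kappa_{n+1}-\mathbb E[\kappa_{n+1}\mid\mathcal F_n]).\end{gathered}\tag{10}$$

The series $\sum_{n:z_n=z}\alpha_n\xi_n$ is a linear combination of the first two kinds, so it converges for all solutions $h$ simultaneously. Also, $\sum\alpha_n(\kappa_n-\mathbb E[\kappa_n\mid\mathcal F_{n-1}])$ converges, so the breaks in $I_k$ have mass at most $2+o(1)$.

#### B.1 The values are bounded

Fix a solution $h$. Call an episode *irregular* if it is a break or uses a pair that is not tight. With probability 1, $\sup_n\|w_n\|<\infty$, and the mass of irregular episodes in $I_k$ is bounded in $k$.

**Proof**

Let $\Lambda_n=\max_{i\le n}\|w_i\|$ and $(p,q]\subseteq I_k$. By equation 5,

$$\sum_z(w_q-w_p)(z)=\sum_{p<n\le q}\alpha_n[W_{n-1}(y_n)-w_{n-1}(z_n)+\xi_n].$$

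The left side is at most $2d\Lambda_q$. On the right, match the $W$ term of episode $n$ with the $w$ term of episode $n+1$. Replacing $\alpha_n$ by $\alpha_{n+1}$ in the former, and dropping the two unmatched terms, changes the sum by at most $2\Lambda_q$.

By equations 6 and 7, $W_{n-1}(y_n)-w_n(z_{n+1})$ is at least $G(z_{n+1})-B\alpha_n$ at a continuation. At a break it is at least $-2\Lambda_q$. So, if $m_k$ is the mass of the breaks in $I_k$,

$$\sum_{p+1<n\le q}\alpha_n\kappa_nG(z_n)\le(2d+2+2m_k)\Lambda_q+Bs_k^2+\Big|\sum_{p<n\le q}\alpha_n\xi_n\Big|.$$

There are only finitely many positive gaps. Hence, for a finite random $K$ independent of $p,q,k$, the irregular episodes in $(p,q]$ have mass at most $K(1+\Lambda_q)$.

Apply Lemma A to overestimates and to underestimates, with $A$ all pairs and $\sigma=N$. All marked episodes are irregular. Let $Y$ be the sum of the $Y_k$ from both applications. It has finite expectation, because $\sum s_k<\infty$. For $n\ge N$,

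$$\Lambda_n\le\Lambda_N+Y\sqrt{1+4K(1+\Lambda_n)}.$$

This bounds $\Lambda_n$ uniformly in $n$, and both claims follow. ∎

For the rest of Lemma B, work on the event that every pair has infinite mass.

#### B.2 The upper and lower limits

The tables $U=\limsup Q_n$ and $L=\liminf Q_n$ satisfy $U\le TU$ and $TL\le L$. The sequence $T^jU$ increases to a solution.

**Proof**

Fix $z$ and $\eta>0$, and put $\lambda_n=\alpha_n\mathbf 1\{z_n=z\}$. Eventually $V_{n-1}(y)\le\max_bU(y,b)+\eta$ for every $y$. From then on,

$$Q_n(z)\le(1-\lambda_n)Q_{n-1}(z)+\lambda_n[(TU)(z)+\eta]+e_n,$$

where $\sum e_n$ converges by equation 10. Put $\rho_n=\sum_{i>n}e_i$ and $q_n=Q_n(z)+\rho_n$. Then

$$q_n\le(1-\lambda_n)q_{n-1}+\lambda_n[(TU)(z)+\eta+\rho_{n-1}].$$

Since $\rho_n\to0$ and $\sum\lambda_n=\infty$, we obtain $U(z)\le(TU)(z)+\eta$. The argument for $L$ is symmetric.

By monotonicity, $T^jU$ is nondecreasing. Adding a large constant to any solution gives a solution above $U$, and hence above every $T^jU$. The limit therefore exists, and it is a solution because $T$ is continuous. ∎

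From now on $h=\lim_jT^jU$, so that $\liminf w_n(z)\ge0$ and $\liminf W_n(x)\ge0$ for all $z,x$. Let $A$ be maximal under inclusion among the closed sets on which $w_n\to0$ along some common sequence of times tending to infinity. The empty set qualifies, so $A$ exists. Put $\ell_n=\max_{z\in A}w_n(z)^+$.

#### B.3 Pairs outside $A$ stay below $h$

There exist $\eta_0>0$ and $N_0$, depending on the sample path, with the following property. Suppose that $N_0\le m\le n$, that $\ell_i\le\eta_0$ for $m\le i\le n$, and that $z\notin A$ has mass at least 1 in $(m,n]$. Then $w_n(z)>\eta_0$.

**Proof**

Call a nonempty set $S$ of pairs, disjoint from $A$, *exceptional* if there are windows $(m_j,n_j]$ with $m_j\to\infty$ such that:

- $\max_{m_j\le i\le n_j}\ell_i\to0$;
- $w_{n_j}\to0$ on $S$;
- the mass of $S$ in $(m_j,n_j]$ is bounded away from 0.

If the claim fails, it fails for $\eta_0=1/j$ and $N_0=j$, for every $j$. Some single pair then forms an exceptional set. Take a maximal exceptional set $S$.

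Since $\alpha_n\to0$, we can increase $m_j$ so that the mass of $S$ in the window tends to $2c$, for some $c\in(0,1/4]$. Choose $l_j\in[m_j,n_j]$ so that its mass in $(l_j,n_j]$ tends to $c$. Passing to a subsequence, the mass of each $z\in S$ in $(l_j,n_j]$ has a limit $c(z)$. The set $S'=\{z\in S:c(z)>0\}$ is nonempty. We shall show that $A\cup S'$ is closed. Since $w_{n_j}\to0$ on this set, that contradicts the maximality of $A$.

First, for $z\in S$ and $m_j\le m\le n_j$,

$$w_{n_j}(z)-w_m(z)=\sum_{m<i\le n_j,\ z_i=z}\alpha_i[W_{i-1}(y_i)-w_{i-1}(z)+\xi_i].$$

Uniformly in $m$, the $\xi$ terms sum to $o(1)$, and the $W$ terms sum to at least $-o(1)$. So the maximum $v_j$ of $w_m(z)^+$ over $[m_j,n_j]$ satisfies $v_j\le o(1)+(2c+o(1))v_j$. Thus $w\to0$ on $S$ uniformly over the windows. Taking $m=l_j$ in the same identity now gives

$$\sum_{l_j<i\le n_j,\ z_i=z}\alpha_iW_{i-1}(y_i)\to0,\qquad\forall z\in S.\tag{11}$$

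Second, there is a $\theta>0$ such that $w_i(z)\ge2\theta$ for all $z\notin A\cup S$, all $i\in[l_j,n_j]$ and all large $j$. Otherwise $w_{i_j}(z)\to0$ along a subsequence, for one such $z$ and some $i_j\in[l_j,n_j]$. The windows $(m_j,i_j]$ would then make $S\cup\{z\}$ exceptional.

Decrease $\theta$ so that every positive gap is at least $2\theta$. By equation 7, for large $j$ and $i\in(l_j,n_j]$, a continuation $i+1$ with $W_i(y_i)<\theta$ must use a tight pair of $A\cup S$.

Finally, take $z\in S'$ and $y$ with $P_z(y)>0$. Consider the episodes $i\in(l_j,n_j]$ with $z_i=z$, $y_i=y$ and $\kappa_{i+1}=1$. By equation 10, their mass is at least $\delta P_z(y)c(z)-o(1)$. By equations 6 and 11, and since $W\ge-o(1)$, those with $W_i(y_i)\ge\theta$ have mass $o(1)$. Passing from $i$ to $i+1$, and discarding $i=n_j$, loses at most $2\alpha_{l_j}$ in mass, because the rates are nonincreasing.

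The tight pairs of $A\cup S$ at state $y$ therefore have mass bounded away from 0 in $(l_j,n_j]$. The mass of $S\setminus S'$ there tends to 0, so one of these pairs belongs to $A\cup S'$. Hence $A\cup S'$ is closed. ∎

#### B.4 The values on $A$ converge

With probability 1, $\ell_n\to0$.

**Proof**

Both $h$ and $A$ depend on the whole sample path, so we first apply Lemma A to a countable family of fixed choices. There are finitely many possible sets of tight pairs. We can therefore fix a countable set $\mathcal H$ of solutions such that every solution is a limit of members of $\mathcal H$ with the same tight pairs. Fix also $N_j\uparrow\infty$ such that $\alpha_{N_j+1}\le1/8$ and

$$\sum_{k:\,I_k\not\subseteq[1,N_j]}(s_k+s_k^2)\le2^{-j}.$$

Take $h'\in\mathcal H$, a set $A'$ closed for $h'$, and a rational $\eta>0$. Put $\ell'_n=\max_{z\in A'}(h'-Q_n)^+(z)$, and let $\sigma_j$ be the first $n\ge N_j$ with $\ell'_n\le2\eta$. Lemma A for underestimates, started at $\sigma_j$, gives variables $Y_k^{(j)}$ with $\mathbb E\sum_kY_k^{(j)}=O(2^{-j})$. So, with probability 1, for all these choices at once, $\sum_kY_k^{(j)}\to0$ and B.1 holds for $h'$.

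Now fix a sample path. Take a rational $\eta\in(0,\eta_0/4)$, take $h'\in\mathcal H$ within $\eta$ of $h$ and with the same tight pairs, and take $A'=A$. Then $|\ell'_n-\ell_n|\le\eta$. Each $\sigma_j$ is finite, because $\liminf\ell_n=0$. Let $K'$ bound the irregular mass per block.

Suppose that $N_j\ge N_0$ and that $n>\sigma_j$ is the first time at which $\ell'_n>3\eta$. Then $\ell_i\le\eta_0$ for $\sigma_j\le i<n$. A marked episode $i\in(\sigma_j,n]$ is either irregular, or a continuation with $z_{i-1}\in A$ and $z_i\notin A$. In the latter case, equation 7 and closedness give

$$w_{i-1}(z_i)\le W_{i-1}(y_{i-1})\le\ell_{i-1}\le\eta_0.$$

By B.3, the pair $z_i$ then has mass less than 1 in $(\sigma_j,i-1]$. Episodes of the latter kind consequently have total mass at most $2d$. Equation 8 yields

$$\eta<\ell'_n-\ell'_{\sigma_j}\le\sqrt{1+4K'+8d}\,\sum_kY_k^{(j)},$$

which is false for large $j$. For such $j$, no such $n$ exists, so $\limsup\ell_n\le4\eta$. Letting $\eta\downarrow0$ completes the proof. ∎

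### Lemma C

In the fair game, let $D_n=Q_n(1)-Q_n(2)$, and let $\chi_n$ indicate that the lower-valued action is chosen. Let $r'_n=r_n$ if $a_n=1$, and $r'_n=-r_n$ otherwise. The $r'_n$ are independent fair signs. Equation 1 gives

$$D_n=(1-\alpha_n\chi_n)D_{n-1}+\alpha_nr'_n,\tag{12}$$

$$Q_n(1)+Q_n(2)=Q_0(1)+Q_0(2)+\sum_{i\le n}\alpha_ir_i+J_n,\qquad J_n\equiv\sum_{i\le n}\alpha_i\chi_i|D_{i-1}|.$$

The value given to $\chi_n$ at a tie does not affect these identities. Note that $\mathbb ED_n^2\le D_0^2+\sum\alpha_i^2$.

Both $\sum_{i\le n}\alpha_ir_i$ and $M_n\equiv\sum_{i\le n}\alpha_ir'_i$ converge with probability 1. Moreover $D_n-M_n$ is a convex combination of $D_{n-1}-M_{n-1}$ and $-M_{n-1}$, so $D_n$ is bounded. Therefore

$$Q_n(a)=\tfrac12J_n+O(1),\qquad a=1,2,\quad\text{with probability 1.}\tag{13}$$

#### C.1 The values diverge

Under the hypotheses of part (ii), with probability 1, both values tend to $+\infty$ and both actions have infinite mass.

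**Proof**

Consider the event that $J_n$ stays bounded. Apply the conditional Borel–Cantelli lemma to $\chi_n\min\{1,\alpha_n|D_{n-1}|\}$. Since $\alpha_nD_{n-1}\to0$, it shows that, almost surely on this event,

$$\sum_n\alpha_n(\chi_n+\epsilon_n)|D_{n-1}|<\infty.\tag{14}$$

For a sequence $Z$, let $\langle Z\rangle_k$ be the average of $Z_{n-1}$ over $n\in I_k$, with weights proportional to $\alpha_n\epsilon_n$. For $k\ge1$, put $\Xi_k=\langle M\rangle_{k+1}-\langle M\rangle_{k-1}$. By equation 12, $M_n=D_n-D_0+\sum_{i\le n}\alpha_i\chi_iD_{i-1}$, so

$$|\Xi_k|\le\langle|D|\rangle_{k+1}+\langle|D|\rangle_{k-1}+\sum_{i\in I_{k-1}\cup I_k\cup I_{k+1}}\alpha_i\chi_i|D_{i-1}|.$$

The total weight of a block tends to 1. Equation 14 therefore implies that $\sum_k|\Xi_k|<\infty$.

On the other hand, $\Xi_k$ is a linear combination, with deterministic coefficients, of the signs $r'_i$ in these three blocks. For $i\in I_k$ the coefficient is exactly $\alpha_i$. By the Paley–Zygmund inequality,

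$$\operatorname{Prob}[\,|\Xi_k|\ge s_k/2\,]\ge3/16.$$

Choose a residue class modulo 3 on which $\sum s_k=\infty$. Along it the $\Xi_k$ are independent, and the $s_k$ are bounded. The conditional Borel–Cantelli lemma, applied to $s_k\mathbf 1\{|\Xi_k|\ge s_k/2\}$, gives $\sum_k|\Xi_k|=\infty$ with probability 1.

So $J_n\to\infty$ with probability 1, and both values diverge by equation 13. An update changes a value by at most $\alpha_n(1+\sup_i|D_i|)$, so both actions must have infinite mass. ∎

#### C.2 The rate of divergence

Under the hypotheses of part (b) of the corollary, $J_n\sim\pi^{-1/2}\sum_{i\le n}\alpha_i^{3/2}\epsilon_i^{1/2}$ with probability 1. By equation 13, this gives (b).

**Proof**

Take $\chi_n$ to be the exploration coin, so that all the $\chi_n$ and $r'_n$ are independent. Here $\omega+\beta\le2-2\omega<1$, so $n\alpha_n\epsilon_n\to\infty$. The Stolz–Cesàro theorem gives, for each $\lambda>0$,

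$$\sum_{i\le n}\alpha_i^2e^{-\lambda(\tau_n-\tau_i)}\sim\frac{\alpha_n}{\lambda\epsilon_n}.\tag{15}$$

Given the coins, $D_n$ is a sum of fair signs with coefficients $\alpha_i\prod_{i<l\le n}(1-\alpha_l\chi_l)$. The series $\sum_l[\log(1-\alpha_l\chi_l)+\alpha_l\epsilon_l]$ converges with probability 1. So the ratio of each product to $e^{-(\tau_n-\tau_i)}$ is bounded, and tends to 1 as $i\to\infty$, uniformly in $n\ge i$.

By equation 15, the conditional variance of $D_n$ is asymptotic to $\alpha_n/(2\epsilon_n)$. The largest coefficient is $O(\alpha_n)$, because $\alpha_ie^{\tau_i}$ eventually increases to infinity. This is negligible compared with the standard deviation, so $D_n\sqrt{2\epsilon_n/\alpha_n}$ is asymptotically standard normal. Its second moments are bounded, by $\mathbb E(1-\alpha_l\chi_l)^2\le e^{-\alpha_l\epsilon_l}$ and equation 15 with $\lambda=1$. Hence

$$\mathbb E|D_n|\sim\sqrt{\frac{\alpha_n}{\pi\epsilon_n}},\qquad\mathbb EJ_n=\sum_{i\le n}\alpha_i\epsilon_i\,\mathbb E|D_{i-1}|\sim\frac1{\sqrt\pi}\sum_{i\le n}\alpha_i^{3/2}\epsilon_i^{1/2}.$$

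It remains to control the fluctuations. A change of size $t$ in $D_i$ changes the later terms of $J_n$ by at most

$$t\sum_{m>i}\alpha_m\chi_m\prod_{i<l<m}(1-\alpha_l\chi_l)\le t.$$

Resampling $r'_i$ therefore changes $J_n$ by at most $2\alpha_i$, and resampling $\chi_i$ changes it by at most $2\alpha_i|D_{i-1}|$. By the Efron–Stein inequality, $\sup_n\operatorname{Var}J_n<\infty$.

Let $n_j$ be the first $n$ with $\mathbb EJ_n\ge j$. The increments of $\mathbb EJ_n$ tend to 0, so $\mathbb EJ_{n_j}\sim j$. Chebyshev's inequality and the Borel–Cantelli lemma show that, with probability 1, $|J_{n_j}-\mathbb EJ_{n_j}|\le j^{3/4}$ for all large $j$. Since $J_n$ is nondecreasing, $J_n/\mathbb EJ_n\to1$. ∎
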